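# Minimax estimation of the survival probability for a pure-jump Lévy risk process observed at low frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the survival probability, on a bounded interval of initial capitals, in a risk model with known premium rate and positive safety loading. The aggregate claims form a driftless subordinator with finite variance, observed at $n$ times with fixed spacing. Over classes in which the $r$-th and second moments of the Lévy measure are bounded, $0<r\le 1$, and the loading is bounded away from zero, the minimax mean integrated squared error has exact order $(\log n)^{-(3/r+2r-2)}$ for $r\le 3/4$ and $(\log n)^{-(3/r-2r+1)}$ for $r\ge 3/4$. We also find the minimax rate for every $L^p$ loss. One minimum-distance estimator, which uses neither $r$ nor $p$, attains all these rates. Its mean integrated squared error is $O((\log n)^{-2})$ in every such model, and $O(n^{-1})$ if the characteristic function of an increment is bounded below in modulus by a multiple of $(1+|\xi|)^{-\beta}$ with $\beta<3/2$.

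## Keywords

Survival probability; Subordinator; Low-frequency observation; Minimax rate; Entire functions of exponential type

## JEL classification

G22; C14

## 1. Introduction

Consider an insurer with initial capital $u\ge0$, known premium rate $c>0$ and surplus

$$X_t=u+ct-J_t,\qquad t\ge0. \tag{1.1}$$

The claims process $J$ is a driftless subordinator with unknown Lévy measure $\nu$ and Laplace exponent

$$\psi_\nu(s)=\int_0^\infty(1-e^{-sx})\,\nu(dx),\qquad \operatorname{Re}s\ge0. \tag{1.2}$$

We assume the safety loading condition $\mu_\nu=\int x\,\nu(dx)<c$. The aim is to estimate the survival probability

$$\Phi_\nu(u)=\mathbf P\Big(\inf_{t\ge0}X_t\ge0\Big),\qquad 0\le u\le B,$$

from $J_h,J_{2h},\dots,J_{nh}$, where $h>0$ and $B>0$ are fixed.

Non-parametric inference on ruin probabilities began with samples of individual claims (Frees, 1986; Pitts, 1994). Mnatsakanov *et al.* (2008) and Shimizu (2012) used regularised Laplace inversion. Zhang & Yang (2013) treated pure-jump Lévy models at high frequency, and Zhang & Yang (2014) gave a Fourier estimator, with rates of convergence, for low-frequency data. For compound Poisson input and a sufficiently smooth target, den Boer & Mandjes (2017) obtained the pointwise error bound $O(n^{-1/2}\log n)$ in the equivalent M/G/1 workload problem.

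Our starting point is Theorem 3.3 of Cai, Guo & You (2018). In model (1.1), with $\int x^2\nu(dx)<\infty$ and a derivative $\Phi_\nu'$ of polynomial growth, their estimator has integrated squared error (ISE) $O_P((\log n)^{-1})$ on $[0,B]$.

A related literature estimates the Lévy measure itself. Neumann & Reiß (2009) introduced minimum-distance fits to the empirical characteristic function and proved optimal rates in weighted Fourier norms. Kappus (2014) studied linear functionals. In both papers the rates are determined by the highest frequency at which the characteristic function can be estimated.

We improve the theorem of Cai, Guo & You as follows.

- Under their assumptions, the mean ISE of our estimator is $O(n^{-1})$.
- If the assumption on $\Phi_\nu'$ is dropped, it is $O((\log n)^{-2})$.
- On the classes $\mathcal C_r$ defined in (2.2), which bound the activity $\int x^r\nu(dx)$, we find the exact minimax rate in $L^p(0,B)$ for all $0<r\le1$ and $1\le p\le\infty$. The same estimator attains it in every case.

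The last point is the main result, and to our knowledge these rates are new. For the ISE, the usual frequency cut-off calculation gives $(\log n)^{-(3/r-2)}$. The minimax rate is faster for every $r$, and it has an elbow at $r=3/4$. The gain comes from the fact that claims are positive.

Several tools are borrowed. The form of the estimator and its logarithmic weight follow Neumann & Reiß (2009). Classes that bound the activity were used for volatility estimation by Jacod & Reiß (2014). Our substitution $\sqrt{x(x+\ell)}$ comes from the classical theory of entire functions on two half-lines (Akhiezer & Levin, 1960), and the better approximation it gives near the origin is an instance of the Nikolskii–Timan effect (Timan, 1963). The lower bound uses moment matching, as in Lepski *et al.* (1999).

Section 2 defines the estimator, Section 3 states the results, Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

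## 2. Construction of the Estimator

### 2.1. Preliminaries: notation and model classes

- $\|f\|_p$ is the norm of $L^p(0,B)$, $1\le p\le\infty$. Throughout, $q=1+1/p\in[1,2]$.
- $\delta_x$ is the unit mass at $x$. For a signed measure $D$, $|D|$ is its variation and $\|D\|_{TV}=|D|(\mathbb R)$.
- $\mathcal M$ is the set of measures $\nu$ on $(0,\infty)$ with $\mu_\nu<c$, and $\rho_\nu=\mu_\nu/c$.
- The increments $Z_j=J_{jh}-J_{(j-1)h}$ are independent with common law $P_\nu$. Their empirical law is $P_n$.
- For a law $P$, put $\phi_P(\xi)=\int e^{-i\xi x}P(dx)$. We write $\phi_\nu(\xi)=\phi_{P_\nu}(\xi)=e^{-h\psi_\nu(i\xi)}$.
- $f\lesssim g$ means $f\le Cg$, where $C$ depends only on $c,h,B$ and the fixed parameters in the statement concerned. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

Let $Q_\nu(dx)=c^{-1}\nu(x,\infty)\,dx$ on $(0,\infty)$, a measure of mass $\rho_\nu$. The Pollaczek–Khinchin formula (Huzak *et al.*, 2004) states that

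$$\Phi_\nu(u)=(1-\rho_\nu)\,U_\nu[0,u],\qquad U_\nu=\sum_{j\ge0}Q_\nu^{*j}. \tag{2.1}$$

Fix $R>0$ and $\rho_0,\kappa\in(0,1)$. For $0<r\le1$ and $\beta\ge0$ define

$$\mathcal C_r=\Big\{\nu:\ \rho_\nu\le\rho_0,\ \int(x^r+x^2)\,\nu(dx)\le R\Big\}, \tag{2.2}$$

$$\mathcal D_\beta=\big\{\nu\in\mathcal C_1:\ |\phi_\nu(\xi)|\ge\kappa(1+|\xi|)^{-\beta}\text{ for all }\xi\in\mathbb R\big\}. \tag{2.3}$$

Every $\nu\in\mathcal M$ with a finite second moment lies in $\mathcal C_1$ for suitable $R$ and $\rho_0$. None of these classes imposes smoothness on $\nu$.

### 2.2. Estimator

For laws $P,P'$ on $[0,\infty)$ with finite means, let

$$d(P,P')=\frac1h\Big|\int x\,(P-P')(dx)\Big|+\sup_{\xi\in\mathbb R}\frac{|\phi_P(\xi)-\phi_{P'}(\xi)|}{\sqrt{\log(e+|\xi|)}} .$$

We abbreviate $d(P_\nu,P_{\nu'})$ to $d(\nu,\nu')$. Its first term is $|\mu_\nu-\mu_{\nu'}|$.

**Definition 2.1** Let $\hat\nu_n\in\mathcal M$ be any measurable choice satisfying

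$$d(P_{\hat\nu_n},P_n)\le\inf_{\nu'\in\mathcal M}d(P_{\nu'},P_n)+n^{-1}.$$

The estimator of the survival probability is $\hat\Phi_n=\Phi_{\hat\nu_n}$.

The definition involves none of $r,\beta,p,R,\rho_0,\kappa,B$. The estimate is itself a survival probability, so it is non-decreasing with values in $[0,1]$.

**Proposition 2.2** A measurable choice of $\hat\nu_n$ exists. For any such choice and $0<r\le1$,

$$\sup_{\nu\in\mathcal C_r}\mathbf E_\nu\, d(\hat\nu_n,\nu)^2\lesssim n^{-1}.$$

## 3. Asymptotic Properties of the Estimator

Define

$$\gamma=\gamma(r,p)=\frac qr-1+\min\{r,\ q-r\}. \tag{3.1}$$

We begin with a deterministic stability theorem. Only one of the two measures in it has to belong to a model class, and this is why the estimator adapts.

**Theorem 3.1** Let $\nu'\in\mathcal M$ and $d(\nu,\nu')\le\varepsilon$, where $0<\varepsilon\le1/2$.

(i) If $\nu\in\mathcal C_r$ with $0<r\le1$, and $1\le p\le\infty$, then $\|\Phi_\nu-\Phi_{\nu'}\|_p\lesssim(\log(1/\varepsilon))^{-\gamma}$.

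(ii) If $\nu\in\mathcal D_\beta$ and $\beta'>\beta$, then $\|\Phi_\nu-\Phi_{\nu'}\|_2^2\lesssim\varepsilon^{\min\{2,\,3/\beta'\}}$.

The next theorem is the main result.

**Theorem 3.2** Let $0<r\le1$ and $1\le p\le\infty$. For $n\ge2$,

$$\sup_{\nu\in\mathcal C_r}\mathbf E_\nu\|\hat\Phi_n-\Phi_\nu\|_p^2\lesssim(\log n)^{-2\gamma}. \tag{3.2}$$

Conversely, there is $c_0>0$ such that

$$\liminf_{n\to\infty}\ \inf_{\tilde\Phi_n}\ \sup_{\nu\in\mathcal C_r}\mathbf P_\nu\big(\|\tilde\Phi_n-\Phi_\nu\|_p\ge c_0(\log n)^{-\gamma}\big)\ge\tfrac12, \tag{3.3}$$

where the infimum is over all estimators. In particular,

$$\inf_{\tilde\Phi_n}\sup_{\nu\in\mathcal C_r}\mathbf E_\nu\|\tilde\Phi_n-\Phi_\nu\|_2^2\asymp
\begin{cases}(\log n)^{-(3/r+2r-2)},&0<r\le3/4,\\[2pt] (\log n)^{-(3/r-2r+1)},&3/4\le r\le1,\end{cases}$$

as $n\to\infty$.

When small claims are less active, the same estimator converges at a polynomial rate.

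**Theorem 3.3** For $\beta'>\beta\ge0$,

$$\sup_{\nu\in\mathcal D_\beta}\mathbf E_\nu\|\hat\Phi_n-\Phi_\nu\|_2^2\lesssim n^{-\min\{1,\,3/(2\beta')\}}.$$

If $\beta<3/2$, the left side is $O(n^{-1})$, and $n^{-1}$ is the minimax order on $\mathcal D_\beta$.

**Corollary 3.4** Let $\nu\in\mathcal M$ with $\int x^2\nu(dx)<\infty$. Then $\mathbf E_\nu\|\hat\Phi_n-\Phi_\nu\|_2^2=O((\log n)^{-2})$. If in addition $\Phi_\nu$ has a derivative that is bounded near $0$, the bound improves to $O(n^{-1})$.

The polynomial growth condition of Cai, Guo & You (2018) bounds $\Phi_\nu'$ near $0$. The second statement therefore covers the setting of their main theorem.

**Remark 3.5** On $\mathcal C_r$ the exponent $\psi_\nu(i\xi)$ can be estimated for $|\xi|$ up to $M\asymp(\log n)^{1/r}$. Discarding higher frequencies leads to the squared-bias bound $\int_{|\xi|>M}|\psi_\nu(i\xi)|^2\xi^{-4}d\xi\lesssim M^{2r-3}$, which is the cut-off rate mentioned in Section 1.

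Since $\nu$ has no mass on the negative axis, we may instead use test functions that are as large as a small power of $n$ on $[-\ell,0]$, where $\ell\asymp(\log n)/M$. They resolve distances $\sqrt{x/\ell}/M$ at claim sizes $x\in[\tau,\ell]$, where $\tau=1/(M^2\ell)$. The least favourable perturbation of $\nu$ lies near $x=\ell$ when $r<q/2$ and near $x=\tau$ when $r>q/2$. This change produces the elbow.

## 4. Examples

The safety loading condition is assumed in each example.

*Compound Poisson claims.* If $\nu$ has finite mass $\lambda$ and a finite second moment, then $|\phi_\nu|\ge e^{-2h\lambda}$. Theorem 3.3 gives mean ISE $O(n^{-1})$, whether or not the claim size has a density.

*Gamma claims.* If $\nu(dx)=ax^{-1}e^{-bx}dx$, then $|\phi_\nu(\xi)|=(1+\xi^2/b^2)^{-ah/2}$, so we may take $\beta=ah$. The mean ISE is $O(n^{-1})$ when $ah<3/2$. Otherwise it is $O(n^{-s})$ for every $s<3/(2ah)$.

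*Tempered stable claims.* If $\nu(dx)=ax^{-1-\alpha}e^{-bx}dx$ with $0<\alpha<1$, then for every $r\in(\alpha,1]$ we have $\nu\in\mathcal C_r$ for suitable $R$ and $\rho_0$. For the inverse Gaussian process, $\alpha=1/2$, the mean ISE is thus $O((\log n)^{-s})$ for every $s<5$.

**Table 1.** Exponent $s$ in the rate $(\log n)^{-s}$ for the ISE on $\mathcal C_r$.

| $r$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|
| Cut-off bound, $3/r-2$ | 10 | 4 | 2 | 1 |
| Minimax, $2\gamma(r,2)$ | 10.5 | 5 | 3.5 | 2 |

## 5. Conclusions

We have determined the minimax rate for the survival probability on each class $\mathcal C_r$ and in each norm $L^p(0,B)$. One estimator attains all of these rates, as well as the parametric rate for the ISE on $\mathcal D_\beta$ with $\beta<3/2$. For $\beta\ge3/2$ we give an upper bound only and do not claim that it is optimal. The estimator is defined by a non-convex minimisation, whose numerical solution we have not studied.

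## Appendix

**Proof of Proposition 2.2:** Let $\mathcal M_0\subset\mathcal M$ be the countable set of measures with finitely many atoms, all with rational positions and masses. Given $\nu\in\mathcal M$, choose $\nu_j\in\mathcal M_0$ with $x\nu_j(dx)\to x\nu(dx)$ weakly. Then $\mu_{\nu_j}\to\mu_\nu$ and $\phi_{\nu_j}\to\phi_\nu$ locally uniformly. The weight in $d$ vanishes at infinity, so $d(\nu_j,\nu)\to0$. We may therefore take for $\hat\nu_n$ the first element, in a fixed enumeration of $\mathcal M_0$, that satisfies Definition 2.1.

For any choice, $d(\hat\nu_n,\nu)\le2d(P_n,P_\nu)+n^{-1}$. The first term of $d(P_n,P_\nu)$ has second moment $(nh)^{-1}\int x^2\nu(dx)$.

For the other term, let $W=\sqrt n(\phi_{P_n}-\phi_\nu)$ and $S_j=\sup_{[j,j+1]}|W|$ for $j\in\mathbb Z$. Since $S_j\le|W(j)|+\int_j^{j+1}|W'|$, we have $\mathbf ES_j\le1+(\mathbf EZ_1^2)^{1/2}\le C_0$, uniformly on $\mathcal C_r$. Changing one observation changes $S_j$ by at most $2/\sqrt n$. The bounded differences inequality (McDiarmid, 1989) then gives $\mathbf P(S_j>C_0+t)\le e^{-t^2/2}$. Hence, for $t\ge2$,

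$$\mathbf P\Big(\sup_j\frac{S_j}{\sqrt{\log(e+|j|)}}>C_0+t\Big)\le\sum_j(e+|j|)^{-t^2/2}\lesssim e^{-t^2/2}.$$

Since $\log(e+|j|)\le2\log(e+|\xi|)$ for $\xi\in[j,j+1]$, the result follows. ∎

The proof of Theorem 3.1 rests on four lemmas. The first reduces the problem to the function

$$H_\nu(u)=\int\min(x,u)\,\nu(dx)=c\,Q_\nu[0,u],\qquad u\ge0,$$

which is linear in $\nu$. We set $H_\nu(u)=0$ for $u<0$.

**Lemma A.1** For $\nu,\nu'\in\mathcal M$,

$$\|\Phi_\nu-\Phi_{\nu'}\|_p\le\frac{\|H_\nu-H_{\nu'}\|_p+B^{1/p}|\mu_\nu-\mu_{\nu'}|}{c-\mu_\nu}. \tag{A.1}$$

If $\mu_\nu=\mu_{\nu'}$, then also

$$\|\Phi_\nu-\Phi_{\nu'}\|_p\ge\frac{1-\rho_\nu}{4c}\,\|H_\nu-H_{\nu'}\|_p. \tag{A.2}$$

**Proof:** The measure $U_\nu$ has mass $(1-\rho_\nu)^{-1}$ and is the convolution inverse of $\delta_0-Q_\nu$. Thus $U_\nu-U_{\nu'}=U_\nu*U_{\nu'}*(Q_\nu-Q_{\nu'})$. Writing $E(u)=(U_\nu-U_{\nu'})[0,u]$, we obtain

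$$cE=U_\nu*U_{\nu'}*(H_\nu-H_{\nu'}),\qquad H_\nu-H_{\nu'}=c\,(\delta_0-Q_\nu)*(\delta_0-Q_{\nu'})*E.$$

By (2.1),

$$\Phi_\nu(u)-\Phi_{\nu'}(u)=(1-\rho_{\nu'})E(u)+(\rho_{\nu'}-\rho_\nu)U_\nu[0,u].$$

Everything is supported on $[0,\infty)$, so Young's inequality applies on $[0,B]$. It gives both claims. ∎

We fix a kernel. Let

$$\chi(z)=\Big(\frac{\sin(z/6)}{z/6}\Big)^6,\qquad k=\chi\Big/\int_{\mathbb R}\chi .$$

The function $\chi$ is even and entire, with $\chi(0)=1$ and $|\chi(z)|\lesssim(1+|z|)^{-6}e^{|\operatorname{Im}z|}$. On $\mathbb R$ it is non-negative and Lipschitz. By Cauchy's estimates,

$$\int_{\mathbb R}(1+|t|)^4\big(k(t)+|k''(t)|\big)\,dt<\infty. \tag{A.3}$$

In Lemmas A.2 and A.4 we assume that $\nu,\nu'\in\mathcal M$, $M\ge1$, $0<\eta\le1$ and

$$\sup_{|\xi|\le M+1}|\psi_\nu(i\xi)-\psi_{\nu'}(i\xi)|\le\eta. \tag{A.4}$$

**Lemma A.2** Assume (A.4). Let $g$ be entire with $g(0)=0$. Suppose that $|g(z)|\le A(1+|z|)e^{M|\operatorname{Im}z|}$ on $\mathbb C$ and $|g|\le A$ on $[0,\infty)$. Then

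$$\Big|\int g\,d(\nu-\nu')\Big|\lesssim AM\eta^{1/3}.$$

**Proof:** The integrals exist because $|g(x)|/x$ is bounded on $(0,\infty)$. Put $L=\eta^{-1/3}$ and $f(z)=g(z)\chi(z/L)$. This function has exponential type at most $M+1$, belongs to $L^2(\mathbb R)$, and satisfies $\int_{\mathbb R}|f|\lesssim AL^2$. By the Paley–Wiener theorem,

$$f(x)=\int_{|\xi|\le M+1}\theta(\xi)e^{-i\xi x}d\xi\qquad\text{with }|\theta|\lesssim AL^2.$$

Since $f(0)=0$, we may replace $e^{-i\xi x}$ by $e^{-i\xi x}-1$. Fubini's theorem and (A.4) then give $|\int f\,d(\nu-\nu')|\lesssim AL^2M\eta$.

On $[0,\infty)$ we have $|g(x)-f(x)|\lesssim Ax/L$. Therefore $\int|g-f|\,d(\nu+\nu')\lesssim A/L$. Adding the two bounds proves the lemma. ∎

Now let $0<\ell\le1$ and $M\ell\ge1$. Put

$$Y(x)=\sqrt{x(x+\ell)},\qquad \tau=\frac1{M^2\ell},\qquad w(y)=\min\Big\{\tau^q(My)^2,\ \Big(\frac y{M\ell}\Big)^q,\ M^{-q}\Big\}.$$

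The three terms give the minimum on $[0,1/M]$, $[1/M,\ell]$ and $[\ell,\infty)$ respectively.

If $F$ is even and entire, then $F(Y(z))$ is an entire function of $z$, whichever square root is taken. We have $(Y-z-\ell/2)(Y+z+\ell/2)=-\ell^2/4$, so one of the two roots lies within distance $\ell/2$ of $z+\ell/2$. Hence

$$|Y(z)|\le|z|+\ell,\qquad|\operatorname{Im}Y(z)|\le|\operatorname{Im}z|+\ell/2. \tag{A.5}$$

**Lemma A.3** There are entire functions $g_u$, $0\le u\le B$, that satisfy the hypotheses of Lemma A.2 with $A\lesssim e^{M\ell/2}$, and such that

$$\big\|u\mapsto\min(x,u)-g_u(x)\big\|_p\lesssim w(Y(x)),\qquad x\ge0. \tag{A.6}$$

**Proof:** *Step 1: construction.* The inverse of $Y$, extended evenly to $\mathbb R$, is $V(y)=\sqrt{y^2+\ell^2/4}-\ell/2$. Direct calculation gives

$$0\le V(y)\le\min\{|y|,\,y^2/\ell\},\qquad|V'(y)|\le\min\{1,\,2|y|/\ell\},\qquad0\le VV''\le(V')^2. \tag{A.7}$$

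Let $F_u=(V-u)_+$, which is even and convex, and define

$$G_u(y)=\int F_u(y+t/M)\,k(t)\,dt=M\int F_u(s)\,k(M(s-y))\,ds.$$

The last formula extends $G_u$ to an even entire function. Since $F_u(s)\le|s|$, it satisfies $|G_u(z)|\lesssim(1+|z|)e^{M|\operatorname{Im}z|}$. Set

$$g_u(z)=z-G_u(Y(z))+G_u(0).$$

Then $g_u$ is entire, $g_u(0)=0$, and (A.5) gives the required bound on $\mathbb C$.

Write $\Delta_u=G_u-F_u$, which is non-negative by Jensen's inequality. For $x\ge0$ and $y=Y(x)$ we have $F_u(y)=(x-u)_+$. Therefore

$$\min(x,u)-g_u(x)=\Delta_u(y)-\Delta_u(0). \tag{A.8}$$

*Step 2: the case $y\ge1/M$.* For $y\ge0$ let $\sigma(y)=\min\{1,(y+1/M)/\ell\}$. By (A.7), $|V'|\le2(1+|t|)\sigma(y)$ on the segment from $y$ to $y+t/M$. Using (A.3), we get

$$\sup_{u\ge0}\Delta_u(y)\le\int|V(y+t/M)-V(y)|\,k(t)\,dt\lesssim\sigma(y)/M.$$

With (A.8), this shows that $|g_u|\lesssim1$ on $[0,\infty)$ for $u\le B$.

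Next, $\int_0^\infty F_u\,du=V^2/2$, and $0\le(V^2/2)''\le2(V')^2$ by (A.7). Taylor's formula and $\int tk(t)\,dt=0$ give

$$\int_0^\infty\Delta_u(y)\,du=\frac12\int\big(V^2(y+t/M)-V^2(y)\big)k(t)\,dt\lesssim(\sigma(y)/M)^2.$$

The inequality $\|f\|_p\le\|f\|_\infty^{1-1/p}\|f\|_1^{1/p}$ now yields $\|\Delta_\cdot(y)\|_p\lesssim(\sigma(y)/M)^q$. For $y\ge1/M$ we have $\sigma(0)\le\sigma(y)\le2\min\{1,y/\ell\}$, and (A.6) follows.

*Step 3: the case $0\le y\le1/M$.* The right side of (A.8) equals $G_u(y)-G_u(0)-F_u(y)$. For every real $s$ we have $\|F_\cdot(s)\|_p\le V(s)^q$. In particular,

$$\|F_\cdot(y)\|_p\le(\tau M^2y^2)^q\le\tau^q(My)^2.$$

For $|s|\le1/M$, (A.7) gives $V(s+t/M)\le\tau(1+|t|)^2$. Also $G_u''(s)=M^2\int F_u(s+t/M)k''(t)\,dt$. Minkowski's inequality and (A.3) therefore give $\|G_\cdot''(s)\|_p\lesssim M^2\tau^q$. Since $G_u'(0)=0$, we conclude that $\|G_\cdot(y)-G_\cdot(0)\|_p\lesssim\tau^q(My)^2$. This proves (A.6) in the remaining case. ∎

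**Lemma A.4** Assume (A.4), $0<\ell\le1$ and $M\ell\ge1$. Then

$$\|H_\nu-H_{\nu'}\|_p\lesssim\int w(Y(x))\,\nu(dx)+Me^{M\ell/2}\eta^{1/3}.$$

**Proof:** Write $\mathcal E=Me^{M\ell/2}\eta^{1/3}$. Lemmas A.2 and A.3, with Minkowski's inequality, give

$$\|H_\nu-H_{\nu'}\|_p\lesssim\mathcal E+\int w(Y)\,d(\nu+\nu').$$

To remove $\nu'$ from the right side we use its positivity. For $t>0$,

$$\tfrac17\min(1,t^2)\le1-\frac{\sin t}t\le2\min(1,t^2). \tag{A.9}$$

For $0<\xi\le M$, (A.5) shows that Lemma A.2 applies to $g=1-\sin(\xi Y)/(\xi Y)$ with $A=2e^{M\ell/2}$. Hence

$$\int\min(1,\xi^2Y^2)\,d\nu'\lesssim\int\min(1,\xi^2Y^2)\,d\nu+\mathcal E. \tag{A.10}$$

The function $t\mapsto w(\sqrt t)$ is concave because $q\le2$. It is linear on $[0,M^{-2}]$, vanishes at $0$, and equals $M^{-q}$ on $[\ell^2,\infty)$. Representing it through its second derivative gives

$$w(y)=\int\min(1,\xi^2y^2)\,\alpha(d\xi)$$

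for a positive measure $\alpha$ on $[1/\ell,M]$ of mass $M^{-q}\le1$. Integrating (A.10) against $\alpha$ yields $\int w(Y)\,d\nu'\lesssim\int w(Y)\,d\nu+\mathcal E$. ∎

**Proof of Theorem 3.1:** Survival probabilities lie in $[0,1]$, so it suffices to treat small $\varepsilon$. By (A.1), it also suffices to bound $H_\nu-H_{\nu'}$.

We shall use the following fact. If $|\phi_{\nu'}/\phi_\nu-1|\le1/2$ on an interval containing $0$, then by continuity $h(\psi_\nu-\psi_{\nu'})(i\xi)$ is the principal logarithm of $\phi_{\nu'}/\phi_\nu$ there. On that interval,

$$|\psi_\nu(i\xi)-\psi_{\nu'}(i\xi)|\le\frac2h\Big|\frac{\phi_{\nu'}(\xi)}{\phi_\nu(\xi)}-1\Big|. \tag{A.11}$$

*Part (i).* Let $K=\log(1/\varepsilon)$ and

$$M=\frac12\Big(\frac K{8hR}\Big)^{1/r},\qquad\ell=\frac{aK}M,\qquad a=\min\Big\{\frac16,\ \frac12(8hR)^{-1/r}\Big\}.$$

For small $\varepsilon$ we have $M\ge1$, $\ell\le1$ and $M\ell\ge1$.

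Since $1-\cos t\le2|t|^r$, we have $|\phi_\nu(\xi)|\ge\exp(-2hR|\xi|^r)\ge\varepsilon^{1/4}$ for $|\xi|\le2M$. In that range, therefore,

$$|\phi_{\nu'}/\phi_\nu-1|\le\varepsilon^{3/4}\sqrt{\log(e+2M)}.$$

By (A.11), condition (A.4) holds with $\eta=\varepsilon^{1/2}$ when $\varepsilon$ is small. The last term in Lemma A.4 is then at most $M\varepsilon^{1/12}$, which is $O(K^{-\gamma})$.

For $x\le\ell$ we have $Y(x)^2\le2\ell x$. Hence

$$w(Y(x))\le\begin{cases}2\tau^{q-1}x,&0<x\le\tau,\\ 2(\tau x)^{q/2},&\tau\le x\le\ell,\\ M^{-q},&x\ge\ell.\end{cases}$$

After division by $x^r$, the bound is non-decreasing on the first range, monotone on the second and decreasing on the third. Its supremum is thus attained at $\tau$ or at $\ell$, and

$$\int w(Y)\,d\nu\le2R\max\{\tau^{q-r},\ M^{-q}\ell^{-r}\}.$$

Finally, $M\asymp K^{1/r}$, $\ell\asymp K^{1-1/r}$ and $\tau\asymp K^{-1-1/r}$. It follows that

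$$\tau^{q-r}\asymp K^{-(q/r-1+q-r)},\qquad M^{-q}\ell^{-r}\asymp K^{-(q/r-1+r)}.$$

The larger of the two has order $K^{-\gamma}$, and Lemma A.4 gives (i).

*Part (ii).* Let $G=H_\nu-H_{\nu'}$ and $\Omega(\xi)=\psi_\nu(i\xi)-\psi_{\nu'}(i\xi)$. The derivative $G'$ is integrable, with Fourier transform $\Omega(\xi)/(i\xi)$. The function $G(u)-2G(u-B)+G(u-2B)$ agrees with $G$ on $[0,B]$ and has Fourier transform $(1-e^{-i\xi B})^2\Omega(\xi)/(i\xi)^2$. Plancherel's theorem gives

$$\|G\|_2^2\lesssim\int_{\mathbb R}\frac{|\Omega(\xi)|^2}{(1+|\xi|)^4}\,d\xi. \tag{A.12}$$

Choose $\beta_1\in(\beta,\beta')$ with $\beta_1\ne3/2$. By (2.3), $|\phi_{\nu'}/\phi_\nu-1|\le C_1\varepsilon(1+|\xi|)^{\beta_1}$ for all $\xi$. Define $M$ by $C_1\varepsilon(1+M)^{\beta_1}=1/2$, so that $M\asymp\varepsilon^{-1/\beta_1}$. By (A.11), $|\Omega|\le1/h$ on $[-M,M]$, and this interval contributes to (A.12) at most a constant times

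$$\varepsilon^2\int_0^M(1+\xi)^{2\beta_1-4}d\xi\lesssim\varepsilon^2+\varepsilon^{3/\beta_1}.$$

For the higher frequencies, put $\Lambda_\nu(t)=\int\min(1,tx)\,\nu(dx)$. Then $|\psi_\nu(i\xi)|\le2\Lambda_\nu(|\xi|)$. Moreover $\Lambda_\nu(t)$ is non-decreasing and $\Lambda_\nu(t)/t$ is non-increasing. The same holds for $\nu'$. The range $|\xi|>M$ therefore contributes at most a constant times

$$M^{-3}\big(\Lambda_\nu(M)+\Lambda_{\nu'}(M)\big)^2. \tag{A.13}$$

By (A.9) and (2.3),

$$\nu(x,\infty)\le7x\int_0^{1/x}\operatorname{Re}\psi_\nu(i\xi)\,d\xi\lesssim\log(e+1/x).$$

Hence $\Lambda_\nu(M)=M\int_0^{1/M}\nu(x,\infty)\,dx\lesssim\log(e+M)$.

Next, (A.9) implies $\min(1,t)\le\sin t+14(1-t^{-1}\sin t)$ for $t>0$. Integrating this at $t=Mx$ against $\nu'$ gives

$$\Lambda_{\nu'}(M)\le\operatorname{Im}\psi_{\nu'}(iM)+\frac{14}M\int_0^M\operatorname{Re}\psi_{\nu'}(i\xi)\,d\xi\le15\big(2\Lambda_\nu(M)+1/h\big).$$

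Thus (A.13) is $O(M^{-3}\log^2(e+M))=O(\varepsilon^{3/\beta'})$, which proves (ii). ∎

**Proof of Theorem 3.2:** By Proposition 2.2, the event $d(\hat\nu_n,\nu)>n^{-1/4}$ has probability $O(n^{-1/2})$, uniformly on $\mathcal C_r$. The loss is bounded, so Theorem 3.1(i) with $\varepsilon=n^{-1/4}$ gives (3.2).

For (3.3) we construct two measures in $\mathcal C_r$ whose survival probabilities are well separated but whose samples cannot be told apart. Let $0<a\le\min(1,B)$ be a small constant, and put

$$N=\lceil2\log n\rceil,\qquad M=(N/a)^{1/r},\qquad\ell=\frac N{2e^2M}\le a.$$

Take $m=N$ if $r\le q/2$, and $m=1$ otherwise.

*Step 1: a signed measure with vanishing moments.* For $j\in\mathbb Z$ let $\theta_j=\pi j/(3N)$ and $x_j=\ell\sin^2(\theta_j/2)$. Define

$$T(\theta)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^4,\qquad D=\sum_{-3N<j\le3N}(-1)^jT(\theta_j)\,\delta_{x_{m+j}}.$$

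The function $T$ is a trigonometric polynomial of degree $2N-2$ with $T(0)=1$. The functional $f\mapsto\sum_{-3N<j\le3N}(-1)^jf(\theta_j)$ vanishes on trigonometric polynomials of degree less than $3N$. Consequently

$$\int x^s\,D(dx)=0,\qquad s=0,1,\dots,N. \tag{A.14}$$

For $|j|\le3N$ we have $T(\theta_j)\le\min\{1,(3/|j|)^4\}$ and $x_{m+j}\le\ell(m/N)^2(1+|j|)^2$. Therefore, with an absolute constant $C$,

$$\|D\|_{TV}\le C,\qquad\int x^r\,|D|(dx)\le C(\ell m^2/N^2)^r. \tag{A.15}$$

*Step 2: the two hypotheses.* Let $D=D^+-D^-$ be the Jordan decomposition and let $b=a(\ell m^2/N^2)^{-r}$. On $(0,\infty)$ define

$$\nu_\pm=\nu_*+bD^\pm,\qquad\nu_*(dx)=\frac{4N}h\,Me^{-Mx}dx.$$

The moments of $\nu_*$ of orders $r$, $1$ and $2$ are at most $8a/h$. Those of $bD^\pm$ are at most $Ca$, by (A.15) and $\ell\le1$. We fix $a$, independently of $n$, so small that $\nu_\pm\in\mathcal C_r$. By (A.14), $\mu_{\nu_+}=\mu_{\nu_-}$.

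*Step 3: separation.* Only $j=0$ and $j=-2m$ contribute to the atom of $D$ at $x_m$. Hence $D(\{x_m\})=1+T(\theta_{2m})\ge1$. Also

$$|x_{m\pm1}-x_m|=\ell\sin\frac\pi{6N}\,\sin\frac{\pi(2m\pm1)}{6N}\ge\frac{\ell m}{9N^2}=:\Delta,$$

so every other atom is at distance at least $\Delta$ from $x_m$. The function $G(u)=H_{\nu_+}(u)-H_{\nu_-}(u)=b\int\min(x,u)\,D(dx)$ therefore satisfies

$$G(x_m+t)+G(x_m-t)=2G(x_m)-bD(\{x_m\})\,t,\qquad0\le t\le\Delta.$$

The right side is affine in $t$, with slope at least $b$ in absolute value. Its modulus is thus at least $b\Delta/4$ on a subset of $[0,\Delta]$ of measure at least $\Delta/2$. Since $x_m\pm\Delta\in[0,B]$, we get $\|G\|_p\gtrsim b\Delta^q$. By (A.2) and $\ell\asymp N^{1-1/r}$,

$$\|\Phi_{\nu_+}-\Phi_{\nu_-}\|_p\gtrsim\ell^{q-r}m^{q-2r}N^{2r-2q}\asymp N^{-\gamma}. \tag{A.16}$$

Indeed, the exponent of $N$ is $-(q/r-1+r)$ when $m=N$ and $-(q/r-1+q-r)$ when $m=1$.

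*Step 4: closeness of the laws.* Let $\Pi_t$ be the compound Poisson law with intensity measure $hb(tD^++(1-t)D^-)$. An atom of this measure at $0$ does not affect the law, so $P_{\nu_+}=P_{\nu_*}*\Pi_1$ and $P_{\nu_-}=P_{\nu_*}*\Pi_0$. As $D$ has total mass zero, $\frac d{dt}\Pi_t=hb\,D*\Pi_t$. Hence

$$\|P_{\nu_+}-P_{\nu_-}\|_{TV}\le hb\,\|P_{\nu_*}*D\|_{TV}.$$

Let $\Gamma$ be the exponential law with rate $M$. Then $P_{\nu_*}$ is the mixture of the laws $\Gamma^{*j}$ with Poisson$(4N)$ weights. The indices $j<N$ have total weight at most $\exp(N-4N(1-e^{-1}))\le e^{-N}$. Thus

$$\|P_{\nu_*}*D\|_{TV}\le e^{-N}\|D\|_{TV}+\|\Gamma^{*N}*D\|_{TV}.$$

The measure $D$ is the $N$-th distributional derivative of

$$I(t)=\int\frac{(t-x)_+^{N-1}}{(N-1)!}\,D(dx).$$

By (A.14), $I$ vanishes outside $[0,\ell]$, so $\int|I|\le\|D\|_{TV}\,\ell^N/N!$. The distributional derivative of $\Gamma$ is $M(\delta_0-\Gamma)$, which has norm $2M$. Moving one derivative onto each factor of $\Gamma^{*N}$ and using $N!\ge(N/e)^N$, we obtain

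$$\|\Gamma^{*N}*D\|_{TV}\le\Big(\frac{2eM\ell}N\Big)^N\|D\|_{TV}=e^{-N}\|D\|_{TV}.$$

Since $b\lesssim N^2$ and $e^{-N}\le n^{-2}$, it follows that

$$\|P_{\nu_+}^{\otimes n}-P_{\nu_-}^{\otimes n}\|_{TV}\le n\|P_{\nu_+}-P_{\nu_-}\|_{TV}\lesssim N^2/n\to0.$$

By Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2), under one of the two hypotheses any estimator has error at least half the distance in (A.16) with probability at least $\frac12-\frac14\|P_{\nu_+}^{\otimes n}-P_{\nu_-}^{\otimes n}\|_{TV}$. This proves (3.3). The final assertion is the case $q=3/2$. ∎

**Proof of Theorem 3.3:** Because the loss is bounded, Theorem 3.1(ii) gives $\|\hat\Phi_n-\Phi_\nu\|_2^2\lesssim d(\hat\nu_n,\nu)^{\min\{2,3/\beta'\}}$ whatever the value of the distance. Proposition 2.2 and Jensen's inequality yield the upper bound. For $\beta<3/2$, take $\beta'=3/2$.

For the lower bound, consider $\nu=\lambda\delta_1$, which lies in $\mathcal D_\beta$ for all small $\lambda>0$. By (2.1), $\Phi_\nu(u)=(1-\lambda/c)e^{\lambda u/c}$ for $u<1$. The derivative of this expression in $\lambda$ is at most $-1/(2c)$ for $u\le1/2$.

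Fix a small $\lambda_0>0$ and let $\lambda_1=\lambda_0+n^{-1/2}$. The two survival probabilities are at $L^2(0,B)$ distance of order at least $n^{-1/2}$. The Kullback–Leibler divergence of the sample law under $\lambda_1$ from that under $\lambda_0$ is at most $h/\lambda_0$. The two-point bound in its Kullback–Leibler form (Tsybakov, 2009, Theorem 2.2) then shows that every estimator has error of order at least $n^{-1/2}$ with probability at least $e^{-h/\lambda_0}/4$ under one of them. ∎

**Proof of Corollary 3.4:** The first claim is (3.2) with $r=1$ and $p=2$. For the second, keeping one term of the series (2.1) gives

$$\frac{\Phi_\nu(u)-\Phi_\nu(0)}u\ge\frac{1-\rho_\nu}c\cdot\frac{H_\nu(u)}u.$$

As $u\downarrow0$, the ratio $H_\nu(u)/u$ increases to $\nu(0,\infty)$. If $\Phi_\nu'$ is bounded near $0$, then $\nu$ is finite and $|\phi_\nu|\ge e^{-2h\nu(0,\infty)}$. Thus $\nu\in\mathcal D_0$ for suitable $R,\rho_0,\kappa$, and Theorem 3.3 applies. ∎
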